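# Shifted-Group Shuffling: The Exactly Optimal Noise for Certified Robustness against Word Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing protects a text classifier against word reordering by shuffling the text, which discards information. Text-CRS shuffles words within groups and states the certified radius $\lambda(p_A-p_B)$. We ask which shuffle provides the Lipschitz guarantee behind this radius with the least loss of information, and we answer exactly. The radius fails for fixed groups and for uniformly random groups, but holds for consecutive groups of length $\lambda$ with one common random offset. We prove that this noise minimizes the loss among all text-independent shuffles, for every text length and every unigram distribution at once. It is the only minimizer, up to relabelling the output. On long texts of distinct words it loses $\log_2(\lambda!)/\lambda$ bits per word, and no text-dependent mechanism does better. The same inequality solves the edge-isoperimetric problem for the permutahedron at the size of every balanced Young subgroup and identifies all extremal sets.

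## 1. Introduction

Randomized smoothing [2] certifies a classifier by voting over noisy copies of its input. Zhang et al. [1] applied it to four word-level attacks in their framework Text-CRS. Against reordering, they divide the positions into groups and shuffle each group. Their noise and radius have since been reused to certify watermarks for language models [3].

A complete shuffle defeats every reordering but leaves only a bag of words. A useful noise should keep as much of the order as its certificate allows. We therefore ask: *is shuffling within groups the best way to obtain a reordering certificate, and how should the groups be chosen?*

There are three difficulties. First, the proof in [1] adds independent real numbers to the positions, and its conclusion does not transfer to group shuffling. Second, a competing noise can be any distribution on $n!$ permutations, with no product structure. Third, exchanging equal words loses nothing, so the best noise might depend on the word frequencies.

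We show that a single noise, the *shifted-group shuffle*, is exactly optimal for all word frequencies (Table 1).

**Table 1.** Reordering noises. Losses are in nats per word, for long texts of distinct words.

| Noise | Radius $\lambda(p_A-p_B)$ valid | Loss |
|---|---|---|
| Fixed consecutive groups | No | – |
| Uniformly random groups [1] | No | – |
| Uniform shifts as in the proof of [1], then sorting | Yes | At least $\ln(2\lambda/e)$ |
| Shifted groups | Yes | $\ln(\lambda!)/\lambda=\ln(\lambda/e)+o(1)$ |

Our contributions are as follows.

- We give a counterexample to the reordering radius for the noise described in [1], and restore that radius with shifted groups (Proposition 1 and Theorem 1).
- We determine the exact minimum loss for any prescribed sensitivities to adjacent swaps, and characterize all minimizers (Theorems 2 and 3).
- We bound the loss under certificates that are not derived from a Lipschitz property, with a sharp leading constant (Theorem 4).
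- We prove that cosets of balanced Young subgroups are exactly the edge-isoperimetric sets of their size in the permutahedron (Theorem 5). The bound in [4] gives their optimality up to size $2^{\lfloor n/2\rfloor}$; ours covers every such subgroup.

## 2. Preliminaries

### 2.1 Threat Model

A text is a sequence $x=(x_1,\dots,x_n)$ over a finite vocabulary with at least $n$ words. The adversary chooses $\tau\in S_n$ and submits $x\tau=(x_{\tau(1)},\dots,x_{\tau(n)})$. As in [1], the size of the attack is
$$\|\tau\|_1=\sum_i|\tau(i)-i|.$$
*Gap* $i$ lies between positions $i$ and $i+1$, and $s_i$ is the transposition across it. Products of permutations are compositions. Entropies are in nats unless stated otherwise.

### 2.2 Randomized Smoothing by Shuffling

A *noise* is a random pair $(\pi,Z)$ independent of the text. The permutation $\pi$ sends word $i$ to position $\pi_i=\pi(i)$. The variable $Z$ takes finitely many values and is side information for the classifier; it may be constant.

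A base classifier, possibly randomized, receives $(x\pi^{-1},Z)$. Let $y_A$ be its most probable class, with probability $p_A$, and let $p_B$ be the next largest class probability. The prediction is *robust* to $\tau$ if $y_A$ is the unique most probable class on $x\tau$.

Define
$$D(\tau)=\mathrm{TV}\big((\pi,Z),(\pi\tau,Z)\big).$$
Then $D(\tau^{-1})=D(\tau)$ and $D(\sigma\tau)\le D(\sigma)+D(\tau)$. The attack has the same effect as replacing $\pi$ by $\pi\tau^{-1}$, so it changes each class probability by at most $D(\tau)$. If the words of $x$ are distinct, a classifier built for $x$ can read off the permutation, and this bound is attained.

## 3. The Shifted-Group Framework

### 3.1 Challenges in Choosing the Groups

Section 4.2 of [1] partitions the positions uniformly at random into groups of a common length $\ell$. At $p_A=1$, the stated radius is $\ell$, or $\ell/2$ in the parametrization of the experiments. The following result contradicts both values when $\ell>8$ and there are at least three groups.

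**Proposition 1.** *Let $x$ have distinct words, and shuffle uniformly within $k$ groups of length $\ell=n/k$. In each case below, some binary base classifier has $p_A=1$ and the stated property.*

1. *If $k\ge2$ and the groups are fixed and consecutive, an attack of size $2$ reduces the probability of $y_A$ to $0$.*
2. *If $k\ge3$ and the partition is uniformly random, an attack of size $4$ reduces it to at most $13/27$.*

*Proof.* See Appendix A.1.

The complete shuffle that [1] uses for insertion and deletion is not affected by this example.

### 3.2 Stability and Information Loss

**Definition 1 (Stability).** For $\epsilon\in[0,1]^{n-1}$, a noise is *$\epsilon$-stable* if $D(s_i)\le\epsilon_i$ for every $i$.

The radius in [1] is derived from the assertion that class probabilities are $1/(2\lambda)$-Lipschitz in $\|\tau\|_1$. Since $\|s_i\|_1=2$, that assertion requires stability with $\epsilon_i=1/\lambda$.

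We measure utility on a random text $X$, drawn from either of two kinds of *text model*.

- **Distinct words.** The text is a uniformly random ordering of $n$ distinct words.
- **Unigram mixtures.** A word distribution $P$ is fixed, or drawn at random as in a topic model. Given $P$, the words are independent with law $P$. We assume that $P$ is not almost surely a point mass.

**Definition 2 (Loss).** With $Y=X\pi^{-1}$, the *loss* of a noise is $\mathcal L=H(X\mid Y,Z)$.

Minimizing the loss maximizes the mutual information between the text and the classifier's input.

Let $b(t)$ be the expected entropy of the empirical distribution of $X_1,\dots,X_t$, and put $w_t=b(t+1)-b(t)$. For distinct words, $b(t)=\ln t$ and $w_t=\ln(1+1/t)$.

### 3.3 The Shifted-Group Shuffle

A set $C$ of gaps, called *cuts*, divides the positions into consecutive groups. The *Young subgroup* $W_C$ consists of the permutations preserving every group. It is generated by the $s_i$ with $i\notin C$.

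**Definition 3 (Shifted-group shuffle).** Put $E_i=\epsilon_1+\dots+\epsilon_i$ and $E_0=0$, and draw $U$ uniformly from $[0,1)$. Gap $i$ belongs to $C$ if $(E_{i-1},E_i]$ meets $U+\mathbb Z$. Draw $\pi$ uniformly from $W_C$, and set $Z=C$.

If $\epsilon_i=1/\lambda$ for an integer $\lambda$, the cuts form a uniformly random residue class modulo $\lambda$. In general, for $i<j\le n$,
$$\mathbb P\big(C\cap\{i,\dots,j-1\}\ne\emptyset\big)=d(i,j):=\min\{1,\epsilon_i+\dots+\epsilon_{j-1}\}.\tag{1}$$

## 4. Optimal Permutation-based Randomized Smoothing

### 4.1 Certified Robustness

Say that $\tau$ *crosses* gap $i$ if it does not preserve $\{1,\dots,i\}$. Let $c(\tau)$ be the number of crossed gaps.

**Theorem 1.** *The shifted-group shuffle is $\epsilon$-stable. If $\epsilon_i=1/\lambda$ for all $i$, then*
$$D(\tau)\le\frac{c(\tau)}{\lambda}\le\frac{\|\tau\|_1}{2\lambda}.$$
*The prediction is therefore robust whenever $2c(\tau)<\lambda(p_A-p_B)$, and in particular whenever $\|\tau\|_1<\lambda(p_A-p_B)$.*

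*Proof.* See Appendix A.2.

The first condition can cover much larger attacks than the second. Reversing $t$ consecutive words crosses $t-1$ gaps and has size $\lfloor t^2/2\rfloor$.

### 4.2 Universal Optimality

**Theorem 2.** *In every text model, every $\epsilon$-stable noise satisfies*
$$\mathcal L\ \ge\sum_{1\le i<j\le n}w_{j-i}\,\big(1-\epsilon_i-\dots-\epsilon_{j-1}\big)_+.\tag{2}$$
*The shifted-group shuffle attains equality in all text models simultaneously.*

*Proof.* See Appendix A.3.

Theorem 2 has no error term, and the optimal noise needs no knowledge of the word frequencies. For distinct words and $\epsilon_i=1/\lambda$ with $\lambda$ an integer, the minimum loss per word tends, as $n\to\infty$, to
$$\sum_{t=1}^{\lambda-1}\Big(1-\frac t\lambda\Big)\ln\frac{t+1}{t}=\frac{\ln\lambda!}{\lambda}.$$

Write $\Psi(\epsilon)$ for the right side of (2) in the distinct-word model. In that model the bound also applies to masking, deletion, embedding noise and learned encoders.

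**Corollary 1.** *Let $M$ be any randomized map on orderings of $n$ distinct words with $\mathrm{TV}(M(x),M(xs_i))\le\epsilon_i$ for all $x$ and $i$. For a uniform ordering $X$, we have $H(X\mid M(X))\ge\Psi(\epsilon)$.*

*Proof.* See Appendix A.3.

### 4.3 Uniqueness

**Theorem 3.** *Fix any text model. An $\epsilon$-stable noise attains equality in (2) if and only if both of the following hold:*

1. *given $Z=z$, the permutation $\pi$ is uniform on one coset $\sigma_zW_{C(z)}$;*
2. *the random set $C(Z)$ satisfies (1).*

*If $\epsilon_i=1/\lambda$ for an integer $\lambda\le n-1$, the second condition forces $C(Z)$ to be a uniformly random residue class modulo $\lambda$.*

*Proof.* See Appendix A.4.

The permutation $\sigma_z$ only relabels the output in a way that the classifier can undo. Optimality thus forces the words to be shuffled in groups, the groups to be consecutive, and the offset to be uniform.

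### 4.4 Certificates without a Lipschitz Assumption

A certificate could be proved by other means, such as the Neyman–Pearson lemma. The next result assumes only that the certificate is correct.

**Theorem 4.**

1. *Let $\lambda>1$. Suppose a noise gives robustness whenever $\|\tau\|_1<\lambda(p_A-p_B)$, for every text and base classifier. Then $D(s_i)\le1/(\lambda-1)$ for all $i$.*
2. *Fix $0<\gamma<1$ and an integer $1\le r<n$. Suppose a noise gives robustness whenever $\|\tau\|_1\le2r$ and $p_A-p_B\ge\gamma$, for every text and base classifier. Then, for distinct words,*
$$\mathcal L\ge(n-r)\Big[\Big(1-\frac\gamma2\Big)\ln\big((1-\gamma)(r+1)\big)-1\Big].$$
*As $r\to\infty$ and $n/r\to\infty$, the least loss of such a noise is $(1-\gamma/2+o(1))\,n\ln r$.*

*Proof.* See Appendix A.5.

By the first part and Theorem 2, any noise with the radius of [1], for $\lambda\ge2$, loses at least as much as shifted groups with parameter $\lambda-1$. By the second, asking for a radius at just one confidence level saves less than half of the leading term.

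### 4.5 Edge Isoperimetry in the Permutahedron

The *permutahedron* is the graph on $S_n$ with edges $\{\sigma,\sigma s_i\}$. Let $\partial\mathcal A$ be the set of edges leaving $\mathcal A\subseteq S_n$.

A Young subgroup is *balanced* if its group lengths differ by at most one. For $1\le k\le n$, write $n=k\ell+r$ with $0\le r<k$. A balanced Young subgroup with $k$ groups has size
$$N_k=(\ell!)^k(\ell+1)^r,$$
and each of its cosets has $(k-1)N_k$ boundary edges.

**Theorem 5.** *Let $\mathcal A\subseteq S_n$ be nonempty, and put $\beta=1+|\partial\mathcal A|/|\mathcal A|$. For every integer $\ell\ge1$,*
$$|\mathcal A|\ge(\ell!)^{\beta}(\ell+1)^{\,n-\beta\ell}.\tag{3}$$
*Consequently, $|\mathcal A|\le N_k$ implies $|\partial\mathcal A|\ge(k-1)|\mathcal A|$, with equality exactly for cosets $\sigma W_C$ of balanced Young subgroups with $k$ groups.*

*Proof.* See Appendix A.6.

Equivalently, for every integer $0\le D<n$, the smallest subgraphs of average degree at least $D$ are exactly the $D$-dimensional faces with the fewest vertices.

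## 5. Practical Algorithm and Comparison

For integer $\lambda$, one noisy sample takes linear time.

**Algorithm 1 (Shifted-group shuffle).**

1. Draw an offset $z$ uniformly from $\{0,\dots,\lambda-1\}$.
2. Cut the text after every position congruent to $z$ modulo $\lambda$.
3. Shuffle the pieces uniformly and independently.
4. Return the shuffled text and $z$.

This sampler can be used directly in the training and certification procedures of [1]. Withholding $z$ preserves the certificate and adds at most $\ln\lambda$ to the loss of the whole text.

The argument in [1] does apply to another shuffle: add independent shifts, uniform on $[-\lambda,\lambda]$, to the positions and then sort. The shifted positions have joint density at most $(2\lambda)^{-n}$ and lie in an interval of length $n+2\lambda$. Each ordering occupies volume at most $(n+2\lambda)^n/n!\le e^{n+2\lambda}$. The loss for distinct words, which is $H(\pi)$, is therefore at least $n\ln(2\lambda/e)-2\lambda$.

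**Table 2.** Bits lost per word as $n\to\infty$, for distinct words.

| $\lambda$ | 8 | 16 | 32 | 64 |
|---|---|---|---|---|
| Shifts and sorting, lower bound | 2.55 | 3.55 | 4.55 | 5.55 |
| Shifted groups | 1.91 | 2.77 | 3.68 | 4.62 |

As $\lambda$ grows, shifted groups save at least $1-o(1)$ bits per word. At equal loss, they asymptotically double the radius given by that argument.

## 6. Related Work

**Certified Defenses for Text.** The threat model, the idea of shuffling in groups and the target radius come from Text-CRS [1]. CERT-ED [8] certifies edit distance by random deletion. Sorting perturbed positions is used as training noise by Lample et al. [9], and Meehan et al. [10] study permutation noise for privacy. To our knowledge, an optimal reordering noise has not been identified before.

**Design of Smoothing Distributions.** Yang et al. [6] relate optimal additive noise in Euclidean space to Wulff crystals. Levine and Feizi [7] certify $\ell_1$ robustness by splitting feature values at random offsets. Shifted partitions are a standard device [11], and Definition 3 selects cuts by Madow's systematic sampling [12]. Hajek [13] proved that regular spacing is optimal for a broad class of costs on binary sequences. Theorems 2 and 3 compare against all noises, including those with no underlying cuts.

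**Isoperimetry and Entropy Methods.** Collares, Doolittle and Erde [4] study the isoperimetric problem for the permutahedron, which they trace to an open problem in Harper's monograph [5]. Their Proposition 1.8 gives the case $\ell=1$ of (3) by embedding the graph in a hypercube. They also discuss faces with evenly split factors as candidates. Marc [14] studies chamber graphs of arrangements in general position. Revealing a permutation one entry at a time is familiar from Radhakrishnan's proof of Brégman's theorem [15], where it yields an upper bound on entropy. For integral representations of the kind used in Lemma 2, see [16].

## 7. Conclusion

Shuffling within groups is exactly optimal when the groups are consecutive and share a random offset. Our measure of utility is information under exchangeable text models; we have run no experiments and make no claim about the accuracy of trained classifiers. Text-dependent mechanisms are covered only for distinct words. We do not determine the exact minimum edge boundary at general sizes between consecutive $N_k$.

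## Appendix A. Proofs

### A.1 Proof for Proposition 1

For fixed groups, output $y_A$ exactly when the first group contains its original words. The attack $s_\ell$ makes this event impossible.

For random groups, output $y_A$ exactly when the observed permutation has no cycle longer than $\ell$. Then $p_A=1$. Let $\tau$ be a 3-cycle on positions $1,2,3$, so that $\|\tau\|_1=4$. After the attack, the observed permutation is $\pi\tau^{-1}$.

Condition on the partition. The cycles of $\pi$ through points in different groups have independent lengths, uniform on $\{1,\dots,\ell\}$.

- If $1,2,3$ lie in three groups, their cycles merge. The merged cycle is longer than $\ell$ with probability $1-\binom{\ell}{3}/\ell^3\ge5/6$.
- If exactly two of them, $a$ and $a'$, share a group, write $\tau^{-1}=(a\ a')\rho$. Here $\rho$ is a transposition joining two groups, and $\pi(a\ a')$ has the same law as $\pi$. Two cycles merge, and their total length exceeds $\ell$ with probability $1-\binom{\ell}{2}/\ell^2\ge1/2$.

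The first case has probability at least $(1-1/k)(1-2/k)\ge2/9$. All three points share a group with probability at most $1/k^2\le1/9$. Hence $y_A$ is rejected with probability at least $\frac12\cdot\frac89+\frac13\cdot\frac29=\frac{14}{27}$. ∎

### A.2 Proof for Theorem 1

If no gap crossed by $\tau$ is a cut, then $\tau\in W_C$, and $\pi\tau$ and $\pi$ have the same law given $C$. A union bound shows that $D(\tau)$ is at most the sum of $\epsilon_i$ over the crossed gaps. This gives stability and the first inequality.

At least one word passes each crossed gap in each direction, so $\|\tau\|_1\ge2c(\tau)$. Finally, the lead of $y_A$ over any other class decreases by at most $2D(\tau)$. ∎

### A.3 Proof for Theorem 2 and Corollary 1

Every text model is exchangeable. Hence $Y$ has the law of $X$ and is independent of $(\pi,Z)$. Also $X_j=Y_{\pi_j}$. For distinct words, it follows that $\mathcal L=H(\pi\mid Z)$.

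**Loss of the shifted-group shuffle.** Let $T_j$ be the number of positions from $j$ to the end of its group, including $j$. Set $d(j,k)=1$ for $k>n$. By (1),
$$\mathbb P(T_j\le t)=d(j,j+t)\qquad(t=1,2,\dots).\tag{4}$$
The data $(Y,C,X_1,\dots,X_{j-1})$ determine the multiset $\{X_j,\dots,X_{j+T_j-1}\}$, and $X_j$ is conditionally a uniform draw from it. Since $X$ is independent of $C$ and $b(1)=0$, the chain rule gives
$$\mathcal L=\sum_j\mathbb E\,b(T_j)=\sum_j\sum_{t=1}^{n-j}w_t\,\mathbb P(T_j>t).\tag{5}$$
By (4), this is the right side of (2).

**Comparison with an arbitrary noise.** From now on $(\pi,Z)$ is any $\epsilon$-stable noise, and $T_j$ is an independent variable with law (4). Define
$$\mathcal F_j=(Z,\pi_1,\dots,\pi_{j-1}),\qquad q_j(a)=\mathbb P(\pi_j=a\mid\mathcal F_j),\qquad L_j=\frac1{q_j(\pi_j)}.$$
For a shuffle within known consecutive groups, $L_j$ is the number of positions left in the current group. The next lemma compares the general case with the shifted-group shuffle.

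**Lemma 1.** *Let $\varphi\in C^2[1,\infty)$ be convex and nonincreasing. Then $\mathbb E\varphi(L_j)\le\mathbb E\varphi(T_j)$. If $\varphi''>0$, equality holds only when $L_j$ and $T_j$ have the same law.*

*Proof.* We first show that
$$\mathbb E(m-L_j)_+\le\mathbb E(m-T_j)_+\qquad(m\ge1).\tag{6}$$
Suppose $m$ is an integer. The set $Q=\{a:q_j(a)\ge1/m\}$ is determined by $\mathcal F_j$, and
$$\mathbb E(m-L_j)_+=\mathbb E\sum_{a\in Q}\big(mq_j(a)-1\big)=m\,\mathbb P(\pi_j\in Q)-\mathbb E|Q|.$$
The entries of $\pi$ are distinct, so $|Q|\ge\sum_{t=0}^{m-1}\mathbf 1\{\pi_{j+t}\in Q\}$, where terms with $j+t>n$ are zero. Therefore
$$\mathbb E(m-L_j)_+\le\sum_{t=1}^{m-1}\big[\mathbb P(\pi_j\in Q)-\mathbb P(\pi_{j+t}\in Q)\big].$$

For $j+t\le n$, the permutation $\tau=s_{j+t-1}\cdots s_j$ fixes $1,\dots,j-1$ and sends $j$ to $j+t$. Replacing $\pi$ by $\pi\tau$ leaves $Q$ unchanged and turns the event $\pi_j\in Q$ into $\pi_{j+t}\in Q$. The $t$-th bracket is thus at most $D(\tau)\le d(j,j+t)$. For $j+t>n$, it is at most $1=d(j,j+t)$.

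By (4), the sum is at most $\sum_{t=1}^{m-1}\mathbb P(T_j\le t)=\mathbb E(m-T_j)_+$. This proves (6) for integers. Between consecutive integers, its left side is convex and its right side is affine, so it holds for all real $m\ge1$.

Choose $R$ larger than every value of $L_j$ and $T_j$. For $1\le v\le R$, Taylor's formula gives
$$\varphi(v)=\varphi(R)-\varphi'(R)(R-v)_++\int_1^R\varphi''(m)(m-v)_+\,dm.$$
Since $-\varphi'(R)\ge0$ and $\varphi''\ge0$, the inequality follows from (6). If $\varphi''>0$ and equality holds, the two continuous functions in (6) agree on $[1,R]$. Their right derivatives are the distribution functions of $L_j$ and $T_j$. ∎

Taking $\varphi=-\ln$ proves Theorem 2 for distinct words:
$$H(\pi\mid Z)=\sum_j\mathbb E\ln L_j\ \ge\ \sum_j\mathbb E\ln T_j=\Psi(\epsilon).\tag{7}$$
Next we handle repeated words.

**Lemma 2.** *In a unigram mixture, $H(X_j\mid Y,\mathcal F_j)\ge\mathbb E\,b(T_j)$. Equality holds only when $L_j$ and $T_j$ have the same law.*

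*Proof.* For a word $v$, put
$$S_v=\sum_aq_j(a)\mathbf 1\{Y_a=v\},\qquad S_v^*=\frac1{T_j}\sum_{a\le T_j}\mathbf 1\{Y_a=v\}.$$
With $\eta(s)=-s\ln s$, the two sides of the lemma are $\sum_v\mathbb E\eta(S_v)$ and $\sum_v\mathbb E\eta(S_v^*)$. We compare them term by term, conditionally on $P$. Let $p=P(v)$. Both terms vanish if $p\in\{0,1\}$, so assume $0<p<1$.

For $u>0$, define
$$\kappa(\xi)=\ln(1-p+pe^{-\xi}),\qquad\varphi_u(t)=\exp\big(t\,\kappa(u/t)\big).$$
We have $\kappa(0)=0$ and $\kappa''>0$. With $\xi=u/t$, the first two derivatives of $t\kappa(u/t)$ are $\kappa(\xi)-\xi\kappa'(\xi)\le0$ and $\xi^2\kappa''(\xi)/t>0$. Hence $\varphi_u$ is nonincreasing and $\varphi_u''>0$.

Independence of the words and the weighted AM–GM inequality give
$$\mathbb E[e^{-uS_v}\mid\mathcal F_j]=\prod_a\varphi_u\big(1/q_j(a)\big)^{q_j(a)}\le\sum_aq_j(a)\,\varphi_u\big(1/q_j(a)\big),$$
where $a$ ranges over the support of $q_j$. Taking expectations and applying Lemma 1,
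$$\mathbb Ee^{-uS_v}\le\mathbb E\varphi_u(L_j)\le\mathbb E\varphi_u(T_j)=\mathbb Ee^{-uS_v^*}.\tag{8}$$

For $0\le s\le1$,
$$s\ln s=\int_0^\infty\frac{e^{-us}-1+s(1-e^{-u})}{u^2}\,du.$$
Indeed, both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/s$ in between. The integrand is bounded in absolute value by $\min(1,u^{-2})$. Since $\mathbb ES_v=\mathbb ES_v^*=p$, we obtain
$$\mathbb E\eta(S_v)-\mathbb E\eta(S_v^*)=\int_0^\infty\frac{\mathbb Ee^{-uS_v^*}-\mathbb Ee^{-uS_v}}{u^2}\,du\ \ge0.$$
If the laws of $L_j$ and $T_j$ differ, (8) is strict for every $u$, and the integral is positive. With positive probability some word has $0<P(v)<1$, so the lemma's inequality is then strict. ∎

The words $X_1,\dots,X_{j-1}$ are determined by $(Y,\mathcal F_j)$. Therefore
$$\mathcal L=\sum_jH(X_j\mid X_1,\dots,X_{j-1},Y,Z)\ge\sum_jH(X_j\mid Y,\mathcal F_j)\ge\sum_j\mathbb E\,b(T_j).$$
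Together with (5), this proves Theorem 2. ∎

For Corollary 1, first suppose that $M$ has finitely many outputs. Regard $X$ as a permutation with side information $Z=M(X)$. Since $X$ is uniform,
$$\mathrm{TV}\big((X,Z),(Xs_i,Z)\big)=\frac1{n!}\sum_x\mathrm{TV}\big(M(x),M(xs_i)\big)\le\epsilon_i.$$
Now apply (7) to this pair. For general outputs, $H(X\mid M(X))$ is the infimum over finite quantizations of the output, and quantization preserves the hypothesis. ∎

### A.4 Proof for Theorem 3

If the two conditions hold, calculation (5) applies unchanged and gives equality.

Conversely, suppose equality holds in some text model. By Lemmas 1 and 2, $L_j$ has the law of $T_j$ for every $j$. In particular, $H(\pi\mid Z)=\Psi(\epsilon)$.

Let $\mu$ be the mass function of $(\pi,Z)$ and $\Omega$ its support. Join $(\sigma,z)$ to $(\sigma s_i,z)$ whenever both lie in $\Omega$. For $(\sigma,z)\in\Omega$, put
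$$C(\sigma,z)=\{i:(\sigma s_i,z)\notin\Omega\}.$$

**Claim 1.** *The function $\mu$ is constant on connected components. The event $i\in C(\pi,Z)$ has probability $\epsilon_i$ and is determined by $Z,\pi_1,\dots,\pi_{i-1}$.*

Call $(\sigma,z)\in\Omega$ *$i$-forced* if every $(\sigma',z)\in\Omega$ agreeing with it at positions $1,\dots,i-1$ also agrees at position $i$. The forced points form the event $L_i=1$, whose probability is $\mathbb P(T_i=1)=\epsilon_i$. At such a point, $\mu(\sigma s_i,z)=0$. These points therefore account for the entire right side of
$$\sum_{\sigma,z}\big(\mu(\sigma,z)-\mu(\sigma s_i,z)\big)_+=D(s_i)\le\epsilon_i.$$
At every other point of $\Omega$, we must have $\mu(\sigma s_i,z)\ge\mu(\sigma,z)$. Then $(\sigma s_i,z)$ also belongs to $\Omega$ and is not $i$-forced, so the reverse inequality holds as well. Thus adjacent points have equal mass, and $i\in C(\sigma,z)$ exactly when $(\sigma,z)$ is $i$-forced. This proves the claim.

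**Claim 2.** *Every component has the form $\sigma W_C\times\{z\}$.*

The reversed noise $((\pi_n,\dots,\pi_1),Z)$ is stable for the reversed vector $\epsilon$. Reversal changes neither the entropy nor $\Psi$, so this noise also attains equality in (7). Claim 1 applied to it shows that the event $i\in C(\pi,Z)$ is also determined by $Z,\pi_{i+2},\dots,\pi_n$.

Consider a step $s_r$ inside $\Omega$. If $i\le r$, it preserves the entries before position $i$. If $i>r$, it preserves the entries after position $i+1$. In either case it does not change whether $i\in C$. Hence $C$ is constant on each component. The available steps throughout that component are exactly the generators of $W_C$, which proves the claim.

Let $K$ be the component containing $(\pi,Z)$. By the two claims, $(\pi,K)$ is a noise with $D(s_i)=\mathbb P(i\in C)=\epsilon_i$. Since $K$ is a function of $(\pi,Z)$ and determines $Z$, inequality (7) gives
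$$\Psi(\epsilon)\le H(\pi\mid K)=H(\pi\mid Z)-H(K\mid Z)=\Psi(\epsilon)-H(K\mid Z).$$
Thus $Z$ determines $K$, which is the first condition. Now $L_j$ counts the positions from $j$ to the end of its group under $C(Z)$. It has law (4), which is the second condition.

Finally, let $\epsilon_i=1/\lambda$. By (1), any $\lambda$ consecutive gaps contain at least one cut almost surely and one cut in expectation. They therefore contain exactly one. The cuts consequently form a residue class, and each class has probability $1/\lambda$. ∎

### A.5 Proof for Theorem 4

Fix a text of distinct words, so that a classifier can be any randomized function of $(\pi,Z)$.

**Part 1.** Put $\delta=D(s_i)$ and $f(\sigma,z)=\operatorname{sign}(\mu(\sigma,z)-\mu(\sigma s_i,z))$, where $\mu$ is the mass function of the noise. The mean of $f$ is $\delta$ before the attack $s_i$ and $-\delta$ after it.

Take a randomized vote in $\{-1,1\}$ with conditional mean $(f+\delta)/(1+\delta)$. Its margin is $2\delta/(1+\delta)$ before the attack and $0$ after it. The attack has size $2$, so correctness of the certificate requires $2\ge2\lambda\delta/(1+\delta)$. Thus $\delta\le1/(\lambda-1)$.

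**Part 2, lower bound.** Fix $j\le n-r$ and a real $m\ge1$. Let $Q=\{a:q_j(a)\ge1/m\}$ and $\alpha_t=\mathbb P(\pi_{j+t}\in Q)$. Then $|Q|\le m$ and $\alpha_0=\mathbb P(L_j\le m)$. We claim that
$$\alpha_t\ge(1-\gamma)(\alpha_0-\gamma/2)\qquad(0\le t\le r).\tag{9}$$
This is clear for $t=0$. Suppose it fails for some $t\ge1$. Then $\alpha_0-\alpha_t>\gamma/2$ and $\alpha_t<(1-\gamma)\alpha_0$.

Attack by transposing $j$ and $j+t$, which has size $2t\le2r$. Describe a binary classifier by its probabilities of $y_A$ before and after the attack. The tests $\pi_j\in Q$ and $\pi_{j+t}\notin Q$ give the pairs $(\alpha_0,\alpha_t)$ and $(1-\alpha_t,1-\alpha_0)$.

- If $\alpha_0\le1/2$, a mixture of these two tests gives $(\frac12+\alpha_0-\alpha_t,\frac12)$.
- If $\alpha_0>1/2$, use the second test with probability $1/(2\alpha_0)$ and otherwise output $y_A$. This gives $(1-\frac{\alpha_t}{2\alpha_0},\frac12)$.

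In both cases a margin greater than $\gamma$ becomes a tie, contrary to the hypothesis. This proves (9).

Put $m_0=(1-\gamma)(r+1)$. Summing (9) and using $\sum_t\alpha_t\le\mathbb E|Q|\le m$ gives $\mathbb P(L_j\le m)\le\gamma/2+m/m_0$. If $m_0\ge1$, then
$$\mathbb E\ln L_j=\int_1^\infty\mathbb P(L_j>m)\frac{dm}{m}\ge\int_1^{m_0}\Big(1-\frac\gamma2-\frac m{m_0}\Big)\frac{dm}{m}\ge\Big(1-\frac\gamma2\Big)\ln m_0-1.$$
The final bound is trivial if $m_0<1$. Summing over $j\le n-r$ proves the lower bound.

**Part 2, upper bound.** For large $r$, put $\lambda=\lceil r\ln r\rceil$ and $\theta=\gamma/2-2r/\lambda>0$. With probability $\theta$, leave the text unchanged. Otherwise apply Algorithm 1. Record this choice in $Z$.

For $\|\tau\|_1\le2r$, Theorem 1 gives $D(\tau)\le\theta+r/\lambda<\gamma/2$, so the required certificate holds. The loss is at most $(1-\theta)n\ln\lambda=(1-\gamma/2+o(1))\,n\ln r$. ∎

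### A.6 Proof for Theorem 5

Let $\pi$ be uniform on $\mathcal A$, let $Z$ be constant, and set $\epsilon_i=D(s_i)$. This is the fraction of $\sigma\in\mathcal A$ with $\sigma s_i\notin\mathcal A$. Hence $\sum_i\epsilon_i=\beta-1$, and the shifted-group shuffle for this $\epsilon$ has $\beta$ groups in expectation.

For every integer $g\ge1$,
$$\ln g!\ge\ln\ell!+(g-\ell)\ln(\ell+1),$$
with equality exactly when $g\in\{\ell,\ell+1\}$. Summing over the groups $G$ of that shuffle, (7) gives
$$\ln|\mathcal A|\ge\mathbb E\sum_j\ln T_j=\mathbb E\sum_G\ln|G|!\ge\beta\ln\ell!+(n-\beta\ell)\ln(\ell+1).\tag{10}$$
This is (3).

Now take $\ell=\lfloor n/k\rfloor$. The last expression in (10) is strictly decreasing in $\beta$, because $\ell!<(\ell+1)^\ell$. At $\beta=k$ it equals $\ln N_k$. Thus $|\mathcal A|\le N_k$ implies $\beta\ge k$.

If also $\beta=k$, equality holds throughout (10). By Theorem 3, $\mathcal A$ is a single coset $\sigma W_C$. Then $\epsilon_i=\mathbf 1\{i\in C\}$, so the groups in (10) are those of $C$. There are $k$ of them, and equality in the last step forces each length to be $\ell$ or $\ell+1$. Conversely, every such coset has size $N_k$ and $(k-1)N_k$ boundary edges. ∎
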